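# When Can Imputed Confounders Be Treated as Observed? Sharp Thresholds in Nonlinear Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many noisy proxies are needed to replace latent confounders for all statistical purposes at once. Each of $n$ units has $p$ proxies that follow an unknown nonlinear factor model with unknown, heteroskedastic errors. We ask whether the confounders can be imputed so that the entire completed sample is close in total variation to a sample containing the true confounders, expressed in data-driven coordinates. Every selection-on-observables procedure then behaves as it would with the true confounders. Suppose the joint density of the outcome, treatment and confounders has $s\ge2$ derivatives in its $d$ continuous coordinates and vanishes smoothly at the boundary. Then such an imputation exists if and only if $p/n^{(d+4)/(4s+2d)}\to\infty$. For imputations based on the proxies alone, the necessary and sufficient condition is $p/\sqrt n\to\infty$, whatever the smoothness. The same $\sqrt n$ threshold governs all imputations when no smoothness is assumed in the continuous observed variables.

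## 1 Introduction

Observational studies often need to adjust for traits, such as ability or management quality, that are measured only through many noisy proxies. Feng (2020) links the proxies to these traits by an unknown nonlinear factor model. That paper constructs doubly robust estimators of average effects and counterfactual distributions that behave as if the traits were observed. The result raises a broader question: can many proxies turn selection on unobservables into selection on observables?

Existing theory addresses this question one estimator at a time. Matching, quantile effects, confidence bands for heterogeneous effects and policy learning all react differently to measurement error, and each calls for a new analysis.

This paper answers the question for all procedures together. We append imputed confounders to the data and leave outcomes and treatments unchanged. We require that no test, even one that knows the data generating process, can distinguish the completed sample from a sample with the true confounders. Under our assumptions, this is achievable exactly when $p$ grows faster than the following thresholds.

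| Smoothness of the joint density | Imputation uses proxies only | Imputation uses all data |
|---|---|---|
| Order $s$ in the latent confounders, none in the continuous observed variables | $n^{1/2}$ | $n^{1/2}$ |
| Order $s$ in all $d$ continuous variables | $n^{1/2}$ | $n^{(d+4)/(4s+2d)}$ |

There are no logarithmic gaps. The last exponent is below $1/2$ for every $s>2$ and tends to zero as $s$ grows. With a binary outcome, two latent confounders and $s=5$, it equals $1/4$.

The construction first learns coordinates for the latent space and computes a score that is exactly unbiased in those coordinates. It then replaces each score by a posterior draw under a model fitted to earlier units. The key fact is that the resulting density error is a *product*: $1/p$ times the error of the fitted model's second derivatives. The matching lower bound comes from a prediction problem in which the small losses caused by measurement error accumulate faster than sampling noise.

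The results allow any fixed latent dimension and uninformative proxies of unknown identity. They need no rank condition on higher derivatives of the factor functions. They also have three limits. First, we assume a smooth latent density that vanishes at the boundary, so our assumptions and Feng's are not nested. Second, the procedure establishes what is statistically possible: it uses the constants in the assumptions and is not claimed to be computationally practical. Third, the lower bounds concern the whole sample, and a particular parameter may need fewer proxies.

Section 2 gives the framework, Section 3 the procedure, and Section 4 the main results. Section 5 draws the consequences for causal inference, and Section 6 concludes. All proofs are in the Supplemental Appendix (SA).

### 1.1 Related Literature

The closest work is Feng (2020), whose inference results require $p/\sqrt n\to\infty$ with additional logarithmic factors, and Deaner, Hsiang and Zeleneev (2025). Both study specific doubly robust estimators. Bai and Ng (2006) show that estimated linear factors can be treated as known in least squares when $p/\sqrt n\to\infty$, in our notation. Our first step uses the distance of Zhang, Levina and Zhu (2017) and adapts Feng's argument that this distance is informative.

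Posterior draws of latent traits are the plausible values of Mislevy (1991). Meng (1994) explains why an imputation suited to one analysis may fail for another. Small-error density expansions go back to Chesher (1991). Liang (2025) obtains higher-order distributional denoising under additive noise of known scale, and Beyhum et al. (2026) obtain high-order bias corrections for average effects in nonlinear panel models. These works do not give total variation thresholds for an imputed sample under an unknown measurement model.

Our criterion is a version of the deficiency of Le Cam (1986). Fitting on one part of a sample in order to transform another follows Nussbaum (1996). Comparing Bayes risks to bound a deficiency follows Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018). Our condition on small densities is a stronger variant of the flatness condition in the latter paper.

## 2 Basic Framework

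Unit $i$ has a binary treatment $t_i$, an outcome $y_i=y_i(t_i)$, observed confounders $z_i$, and latent confounders $\alpha_i\in\mathcal A=[0,1]^r$. Write $w_i=(t_i,y_i,z_i)$, an element of a standard Borel space $\mathcal W$. Causal interpretation rests on
$$
(y_i(0),y_i(1))\perp t_i\mid \alpha_i,z_i, \tag{2.1}
$$
although the imputation does not use this condition.

We observe $w_i$ and proxies $x_i\in[0,1]^p$ for $n$ study units. We also observe the proxies of $2m$ *reference units*. All units are i.i.d. with law $P$. Any $m\to\infty$ suffices, so it is enough to set aside, say, $\log n$ units.

### 2.1 Structure of the Proxies

The proxies satisfy
$$
x_{il}=\eta_l(\alpha_i)+u_{il},\qquad \mathbb E[u_{il}\mid w_i,\alpha_i,x_{i1},\dots,x_{i,l-1}]=0, \tag{2.2}
$$
where $\eta=(\eta_1,\dots,\eta_p)$ is unknown. Higher moments of the errors may depend arbitrarily on the confounders, the outcome, the treatment and earlier proxies.

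### 2.2 Imputation Criterion

Since $\alpha_i$ is identified at best up to reparametrization, an imputation must declare its coordinates. An *imputation rule* is a randomized function of the data that returns a continuous *chart* $\Psi:[0,1]^p\to\mathbb R^r$ and values $\tilde\xi_1,\dots,\tilde\xi_n\in\mathbb R^r$. Define
$$
\psi=\Psi\circ\eta,\qquad \xi_i=\psi(\alpha_i),\qquad \tilde{\mathcal D}=(w_i,\tilde\xi_i)_{i\le n}.
$$
Let $Q_{P,\Psi}$ be the law of $(w,\psi(\alpha))$ for a new unit, with $\Psi$ held fixed. The risk of the rule is
$$
\mathcal R(P)=\mathbb E\Big[\mathrm{TV}\big\{\mathcal L(\tilde{\mathcal D}\mid\Psi),\,Q_{P,\Psi}^{\otimes n}\big\}\Big],
$$
where the distance is replaced by one if $\psi$ is not injective on $\mathcal A$.

A rule is *blind* if it does not use the $w_i$. For a class $\mathcal P$, let $\Delta(\mathcal P)$ be the infimum of $\sup_{P\in\mathcal P}\mathcal R(P)$ over all rules. Let $\Delta^{\rm b}(\mathcal P)$ be the infimum over blind rules.

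### 2.3 Notation

Set $\sigma=p^{-1/2}$, $\langle u,v\rangle_p=u'v/p$ and $|u|_p^2=\langle u,u\rangle_p$. The standard normal density on $\mathbb R^r$ is $\phi$, and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Positive constants $c,C$ may change between lines. They depend only on the fixed quantities in the assumptions, and never on $n,p,m$ or $P$.

## 3 Outline of Imputation Procedure

Steps 1 and 2 give a blind rule, and Step 3 refines it. The integer $D$, the finite set $\mathbb G$ of smooth maps $\mathbb R^D\to\mathbb R^r$, and the constants $\delta_0,c_\star>0$ used below are supplied by Lemma SA-3.

### 3.1 Step 1: Chart Selection

For every unit, draw $B_{il}\sim\mathrm{Bernoulli}(x_{il})$ independently given the data. By (2.2), for every set $S$ of indices,
$$
\mathbb E\Big[\prod_{l\in S}B_{il}\,\Big|\,w_i,\alpha_i\Big]=\prod_{l\in S}\eta_l(\alpha_i).
$$
Thus, given $(w_i,\alpha_i)$, the $B_{il}$ are independent Bernoulli variables with means $\eta_l(\alpha_i)$. This removes the unknown error distribution from the problem.

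Discard reference units if necessary so that $m\le p$. Call $m$ of them anchors and the other $m$ test units. For test units $j,j'$, let
$$
\rho_{jj'}=\max_{\text{anchors }k}|\langle B_k,B_j-B_{j'}\rangle_p|.
$$
Search over $G\in\mathbb G$ and $D\times p$ matrices $A$ whose rows are anchor vectors, with repetition allowed. Accept the first pair such that, for all test units,
$$
|G(AB_j/p)-G(AB_{j'}/p)|\ge \frac{\rho_{jj'}}{2L\sqrt r}-\sqrt{\delta_0}, \tag{3.1}
$$
where $L$ is the constant in Assumption 1. If no pair passes, take any pair.

### 3.2 Step 2: Unbiased Scores

Let $\mathbb E_\theta$ denote expectation over independent $B_l\sim\mathrm{Bernoulli}(\theta_l)$. With independent $Z_i\sim N(0,I_r)$, set
$$
\Psi(\theta)=\mathbb E_\theta[G(AB/p)],\qquad V_i=G(AB_i/p)+\sigma Z_i .
$$
Given the reference data, $\mathbb E[V_i\mid w_i,\alpha_i]=\xi_i$ exactly. We show that, with high probability,
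$$
|\psi(a)-\psi(a')|\ge c_\star|a-a'|\qquad\text{for all }a,a'\in\mathcal A. \tag{3.2}
$$

### 3.3 Step 3: Sequential Posterior Draws

This step uses Assumption 3 below. There, $w=(w^{\rm d},w^{\rm c})$ has a finite-valued part in $\mathcal W_0$ and $q$ continuous coordinates, and $d=q+r$.

Hold $(A,G)$ fixed, and let $\mathcal M$ be the set of laws satisfying Assumptions 1–3 and (3.2). If $\mathcal M$ is empty, keep the scores. Each law in $\mathcal M$ determines

- the density $f$ of $(w,\xi)$;
- the density $F_0(w,\xi;\varepsilon)$ of $(w,\xi,(V-\xi)/\sigma)$;
- the density $g=g_0$ of $(w,V)$, and the functions $g_l=g\cdot\mathbb E[B_l\mid w,V]$.

Write $\mathbf g=(g_0,\dots,g_p)$. For a positive weight $\omega$ on $\mathcal W_0\times\mathbb R^d$, define
$$
\|\boldsymbol\varphi\|_\omega^2=\int\frac{|\boldsymbol\varphi|^2}{\omega},\qquad |\boldsymbol\varphi|^2=\varphi_0^2+\frac1p\sum_{l=1}^p\varphi_l^2,
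$$
and similarly for scalar functions. Let $\mathcal K$ be a bounded, compactly supported kernel on $\mathbb R^d$ with integral one and vanishing moments of orders $1,\dots,s-1$.

Set $\tilde\xi_1=V_1$. For each $k=1,2,4,\dots$ below $n$, put $b=k^{-1/(2s+d)}$ and $\lambda=b^{2s}$, and proceed as follows.

1. From the first $k$ units, compute
$$
\check{\mathbf g}(w,v)=\frac1{kb^d}\sum_{i\le k}(1,B_i)\,1\{w_i^{\rm d}=w^{\rm d}\}\,\mathcal K\Big(\frac{w^{\rm c}-w_i^{\rm c}}b,\frac{v-V_i}b\Big).
$$
2. Choose a law in $\mathcal M$, marked by hats, that minimizes $\|\check{\mathbf g}-\hat{\mathbf g}\|_{\hat f+\lambda}$ to within $b^s$. The choice is made measurable by searching a countable subfamily whose pairs $(\mathbf g,f)$ are dense in the $L^2\times L^\infty$ norm.
3. For $k<i\le 2k\wedge n$, set $\tilde\xi_i=V_i-\sigma\varepsilon_i$, where $\varepsilon_i$ is drawn from the density
$$
\varepsilon\mapsto\frac{\hat F_0(w_i,V_i-\sigma\varepsilon;\varepsilon)+\lambda\phi(\varepsilon)}{\hat g(w_i,V_i)+\lambda}. \tag{3.3}
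$$

Formula (3.3) is the fitted posterior, with a floor $\lambda$ that stabilizes it where the fitted density is small.

## 4 Main Results

### 4.1 Assumptions

Fix an integer $s\ge2$ and a constant $L\ge1$.

**Assumption 1 (Proxies).** Model (2.2) holds. Each $\eta_l$ extends to $\mathbb R^r$ with continuous partial derivatives of orders $1,\dots,s+1$ bounded by $L$. Moreover, $|\eta(a)-\eta(a')|_p\ge|a-a'|/L$ on $\mathcal A$.

The last condition says that the proxies are jointly informative. Unbounded proxies may be transformed first. For example, suppose that $\eta$ is bounded and satisfies these conditions, and that the additive errors have bounded variances and are independent of each other and of $(w,\alpha)$. Then the logistic transforms of the proxies satisfy Assumption 1 with a larger $L$.

Let $\mathcal F_s$ be the class of nonnegative $C^s$ functions on a Euclidean space such that
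$$
|\partial^\beta f|\le Lf^{1-|\beta|/(2s)},\qquad 1\le|\beta|\le s. \tag{4.1}
$$

**Assumption 2 (Latent Smoothness).** For a fixed finite measure $\nu$ on $\mathcal W$, $(w,\alpha)$ has a density $f_\alpha$ with respect to $\nu\otimes\mathrm{Leb}$. For every $w$, the function $f_\alpha(w,\cdot)$, extended by zero to $\mathbb R^r$, belongs to $\mathcal F_s$. Also, $P(|\alpha-a|\le\tau)\ge(\tau/L)^L$ for $a\in\mathcal A$ and $0<\tau\le1$.

**Assumption 3 (Joint Smoothness).** We have $\mathcal W=\mathcal W_0\times[0,1]^q$, where $q\ge0$ and $\mathcal W_0$ is the product of the treatment values $\{0,1\}$ and a finite set. The measure $\nu$ is counting measure times Lebesgue measure. For each $w^{\rm d}$, the function $f_\alpha(w^{\rm d},\cdot,\cdot)$, extended by zero to $\mathbb R^d$, belongs to $\mathcal F_s$.

Let $\mathcal P_{\rm gen}$ be the class defined by Assumptions 1–2, and $\mathcal P_{\rm sm}$ the class defined by Assumptions 1–3.

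Where the density is bounded away from zero, (4.1) is ordinary smoothness. Near the boundary it allows logit-normal densities and Beta densities with parameters at least $2s+1$. Assumption 2 also covers a smooth propensity score bounded away from zero and one, together with a smooth Gaussian regression for the outcome; for this, take the outcome component of $\nu$ to be a Cauchy law.

### 4.2 Theoretical Results

Define
$$
p_n^*=n^{(d+4)/(4s+2d)}.
$$

**Theorem 4.1 (Blind Imputation).** Under Assumptions 1–2, the rule $\tilde\xi_i=V_i$ satisfies
$$
\mathcal R(P)\le C\big(\sqrt n/p+e^{-c(m\wedge p)}\big).
$$

**Theorem 4.2 (Posterior Imputation).** Under Assumptions 1–3, the rule of Step 3 satisfies
$$
\mathcal R(P)\le C\big(p_n^*/p+e^{-c(m\wedge p)}\big).
$$

The next theorem shows that neither requirement on $p$ can be weakened. Write $\ell(\gamma)=\gamma^2/(C+\gamma^2)$.

**Theorem 4.3 (Lower Bounds).** Let $(\mathcal W,\nu)$ be as in Assumption 3, and let $L$ be sufficiently large. For all $n,m$ and $p\ge r$:

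(a) $\Delta(\mathcal P_{\rm sm})\ge\ell\big(p_n^*/(p+n^{2/(2s+d)})\big)$;

(b) $\Delta^{\rm b}(\mathcal P_{\rm sm})\ge\ell(\sqrt n/p)$;

(c) if $q\ge1$, then $\Delta(\mathcal P_{\rm gen})\ge\ell(\sqrt n/p)$.

These bounds hold even if $\eta$, the error distribution and the distribution of $\alpha$ are known.

Since $n^{2/(2s+d)}=o(p_n^*)$, the three theorems give the following characterization.

**Corollary 4.4 (Sharp Thresholds).** In the setting of Theorem 4.3, let $n,m\to\infty$. Then
$$
\Delta(\mathcal P_{\rm sm})\to0\iff p/p_n^*\to\infty,
\qquad
\Delta^{\rm b}(\mathcal P_{\rm sm})\to0\iff p/\sqrt n\to\infty.
$$
If $q\ge1$, then $\Delta(\mathcal P_{\rm gen})\to0$ if and only if $p/\sqrt n\to\infty$. Each of these risks tends to one when $p$ is of smaller order than its threshold.

**Remark 4.1 (The exponent).** The data resolve features of width $b=n^{-1/(2s+d)}$, and there are $N\asymp b^{-d}$ such features. Measurement error removes a fraction of order $1/(pb^2)$ of the information about each. The total loss is detectable once $N/(pb^2)$ reaches the sampling fluctuation $\sqrt N$. This occurs at $p\asymp p_n^*$.

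**Remark 4.2 (The boundary).** Some boundary condition is necessary. Take $r=1$, Bernoulli proxies with means $1/4+\alpha/2$, and $w$ independent of everything else. Let $\alpha$ be uniform on either $[0,1]$ or $[0,1-1/n]$. The two laws of the true confounder sample are at total variation distance at least $1-e^{-1}$. By convexity, the Kullback–Leibler divergence between the two laws of the observed data is at most $C(n+2m)p/n^2$. Since $\eta$ is known here, any injective chart can be inverted. Hence, if $m\le n$ and $p=o(n)$, every rule has risk at least $(1-e^{-1})/2-o(1)$ under one of the two laws.

## 5 Extension: Inference with Arbitrary Procedures

Let $\mathcal D=(w_i,\xi_i)_{i\le n}$ be the infeasible sample.

**Corollary 5.1 (Transfer of Inference).** Let $n,m\to\infty$. Use either the rule of Theorem 4.1 with $p/\sqrt n\to\infty$, or the rule of Theorem 4.2 with $p/p_n^*\to\infty$. Uniformly over the corresponding class:

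(a) With probability approaching one, $\psi$ satisfies (3.2) and has derivatives through order $s+1$ bounded by $C$.

(b) Uniformly over all possibly randomized procedures $S$,
$$
\mathrm{TV}\big\{\mathcal L(\Psi,S(\tilde{\mathcal D})),\ \mathcal L(\Psi,S(\mathcal D))\big\}\to0.
$$

(c) With probability approaching one, $\max_i|\tilde\xi_i-\xi_i|\le C\sqrt{\log n/p}$.

By (a), conditioning on $\xi_i$ is equivalent to conditioning on $\alpha_i$. Unconfoundedness and overlap are preserved, as are average effects, counterfactual distributions and the distribution of conditional effects. By (b), any guarantee on limit distribution, size, power or coverage carries over, provided it holds with observed confounders uniformly over these smooth coordinate changes. A single imputation suffices, with no variance correction.

For example, a doubly robust estimator that is efficient with the true confounders remains efficient with $p=o(\sqrt n)$ when $s>2$ and $p/p_n^*\to\infty$. Matching with a fixed number of neighbors (Abadie and Imbens, 2006) also keeps its distribution. This holds even when the imputation error far exceeds the distance between true neighbors.

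## 6 Conclusion

Many noisy proxies can reproduce the entire statistical experiment with observed confounders, without knowledge of the measurement model. Under our assumptions, an imputation from the proxies alone does so exactly when $p/\sqrt n\to\infty$. Using outcomes and treatments lowers the threshold to $n^{(d+4)/(4s+2d)}$, and no rule can lower it further. Efficient computation and adaptation to unknown smoothness remain open.

---

# Supplemental Appendix: Proofs

## SA-1 Additional Notation and Useful Facts

Write $\mathcal E(\varepsilon)=Ce^{-c|\varepsilon|^2}$. Its constants may change, so it absorbs polynomial factors in $|\varepsilon|$. Put $B_0=\theta_0=1$.

**Tame functions.** For $l\in\{0,\dots,p\}$ and a multi-index $\gamma\in\mathbb N^p$, let $j_l(\gamma)$ count the indices $k\ne l$ with $\gamma_k>0$. Call a smooth function $R$ on $[0,1]^p$ *$l$-tame with bound $M$* if
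$$
|\partial^\gamma R|\le Mp^{-j_l(\gamma)}\qquad\text{for }|\gamma|\le s+1.
$$
A $0$-tame function is $l$-tame, and so is $\theta\mapsto\theta_l$. Because $j_l$ is subadditive, the product and chain rules preserve tameness. If $R$ is $l$-tame with bound $M$, then
$$
|R(\theta)-R(\theta')|\le M\big(|\theta-\theta'|_p+|\theta_l-\theta_l'|\big),\qquad
\max_{|\beta|\le s+1}|\partial^\beta(R\circ\eta)|\le CM. \tag{SA.1}
$$
For the second bound, apply the chain rule and note that at most $Cp^j$ index tuples of length at most $s+1$ have $j$ distinct entries other than $l$.

**Secants.** Let $\varphi$ have second derivatives bounded by $C$ on $\mathcal A$, and let $\tau\le1/2$.

> **(S)** Every quotient $|\varphi(a)-\varphi(a')|/|a-a'|$ is within $C\tau$ of such a quotient for two points of $\mathcal A$ at distance at least $\tau$.

Indeed, suppose $|a-a'|<\tau$ and put $v=(a-a')/|a-a'|$. Let $\bar a$ be the projection of $a'$ onto $[\tau,1-\tau]^r$, and use the pair $\bar a,\bar a+\tau v$. Both quotients are within $C\tau$ of $|\nabla\varphi(a')v|$.

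## SA-2 Technical Lemmas

**Lemma SA-1.** Let $v_1,\dots,v_p\in\mathbb R^D$ satisfy $|v_k|\le\sqrt{D/p}$, and let $U=\sum_kv_k(B_k-\theta_k)$. Let $J(\theta,u)$ be smooth, with $\partial_u^\beta J(\cdot,u)$ $l$-tame with bound $M(u)$ for $|\beta|\le2s+2$. Then $\mathbb E_\theta J(\theta,U)$ is $l$-tame with bound
$$
C\sup_\theta\mathbb E_\theta\sup_{|u-U|\le C}M(u).
$$

*Proof.* Define commuting operators by
$$
T_k\varphi(u)=\theta_k\varphi(u+(1-\theta_k)v_k)+(1-\theta_k)\varphi(u-\theta_kv_k),
$$
so that $\mathbb E_\theta\varphi(U)=(T_1\cdots T_p\varphi)(0)$. Integration by parts gives
$$
\partial_{\theta_k}T_k\varphi(u)=\int_0^1(1-\theta_k-\tau)\,(v_k\cdot\nabla)^2\varphi\big(u+(\tau-\theta_k)v_k\big)\,d\tau.
$$
Hence, for $i\ge1$, the operator $\partial_{\theta_k}^iT_k$ is a bounded combination of averages of $(v_k\cdot\nabla)^j$, $2\le j\le i+1$, composed with translations of length at most $|v_k|$. Each differentiated operator therefore contributes a factor $C/p$. The undifferentiated operators take an expectation over a sum that is within distance $C$ of $U$. Thus, for $|\gamma|\le s+1$,
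$$
|\partial_\theta^\gamma\mathbb E_\theta\varphi(U)|\le Cp^{-j_0(\gamma)}\,\mathbb E_\theta\sup_{|u-U|\le C}\max_{|\beta|\le2s+2}|\partial^\beta\varphi(u)|.
$$
Apply this to $\varphi=\partial_\theta^{\gamma'}J(\theta,\cdot)$ and use the Leibniz rule. ∎

Fix $A$ with entries in $[0,1]$ and $G\in\mathbb G$. Under $\mathbb E_\theta$, let $\kappa_l(\varepsilon;\theta)$ be the density of the measure $\mathbb E_\theta[B_l1\{(V-\Psi(\theta))/\sigma\in\cdot\}]$, for $0\le l\le p$.

**Lemma SA-2.** We have $\Psi(\theta)=G(A\theta/p)+\sigma\bar\Gamma(\theta)$, where $\bar\Gamma$ is $0$-tame with bound $C$. Each $\kappa_l(\varepsilon;\cdot)$ is $l$-tame with bound $\mathcal E(\varepsilon)$. Moreover,
$$
\int\kappa_l\,d\varepsilon=\theta_l,\qquad\int\varepsilon\kappa_0\,d\varepsilon=0. \tag{SA.2}
$$

*Proof.* Let $v_k$ be $\sigma$ times the $k$th column of $A$. Then $G(AB/p)=G(A\theta/p)+\sigma\Gamma(\theta,U)$, where
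$$
\Gamma(\theta,u)=\int_0^1\nabla G(A\theta/p+\tau\sigma u)\,u\,d\tau.
$$
Each $u$-derivative of $\Gamma$ is $0$-tame with bound $C(1+|u|)$. Hoeffding's inequality gives $\mathbb P_\theta(|U|>t)\le Ce^{-ct^2}$. Lemma SA-1 now proves the first claim, with $\bar\Gamma=\mathbb E_\theta\Gamma(\theta,U)$.

Next, $\kappa_0=\mathbb E_\theta J(\theta,U)$ with $J(\theta,u)=\phi(\varepsilon-\Gamma(\theta,u)+\bar\Gamma(\theta))$. Each $u$-derivative of $J$ is $0$-tame with bound
$$
C(1+|u|)^C\exp\{-c(|\varepsilon|-C-C|u|)_+^2\}.
$$
Apply Lemma SA-1, and split the expectation according to whether $|U|$ exceeds a small multiple of $|\varepsilon|$. This gives the bound $\mathcal E(\varepsilon)$. For $l\ge1$, apply the same argument to $\theta_lJ(\theta,u+(1-\theta_l)v_l)$, omitting the $l$th summand from $U$. Finally, (SA.2) follows from the definitions of $\kappa_l$ and $\Psi$. ∎

**Lemma SA-3.** There are $D$, a finite set $\mathbb G\subset C_c^\infty(\mathbb R^D;\mathbb R^r)$, and $\delta_0,c_\star>0$, depending only on $(r,s,L)$, such that (3.2) holds with probability at least $1-Ce^{-c(m\wedge p)}$. The derivatives of $\psi$ through order $s+1$ are bounded by $C$.

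*Proof.* *Step 1: anchors are informative.* For $a\ne a'$, consider
$$
\varphi(v)=\frac{\langle\eta(v),\eta(a)-\eta(a')\rangle_p}{|\eta(a)-\eta(a')|_p}.
$$
Its first two derivatives are bounded, and its difference quotient at $(a,a')$ is at least $1/L$. Fact (S) with a small fixed $\tau$ gives $\sup_{\mathcal A}|\varphi|\ge c$. Since $\varphi$ is Lipschitz, there are $\tau_1,c_1>0$ such that every $\tau_1$-net $\{a_k\}$ of $\mathcal A$ satisfies
$$
\max_k|\langle\eta(a_k),\eta(a)-\eta(a')\rangle_p|\ge2c_1|a-a'|\qquad\text{for all }a,a'\in\mathcal A. \tag{SA.3}
$$
Let $D$ be the size of a fixed $(\tau_1/2)$-net.

*Step 2: construction of $\mathbb G$.* Consider the maps $\Phi:\mathbb R^r\to\mathbb R^D$ that have first and second partial derivatives bounded by $L$, send $\mathcal A$ into $[0,1]^D$, and satisfy $|\Phi(a)-\Phi(a')|\ge c_1|a-a'|$ on $\mathcal A$. On a closed ball containing $\mathcal A$ in its interior, this family has compact closure in $C^1$.

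Every $\Phi$ in the closure is injective on $\mathcal A$ and has injective derivative there. It is therefore a $C^1$ embedding near $\mathcal A$. Extend its inverse by a partition of unity and mollify. This gives $G\in C_c^\infty$ with
$$
\sup_{\mathcal A}\|\nabla(G\circ\Phi)-I_r\|<1/2. \tag{SA.4}
$$
Condition (SA.4) is open in $\Phi$. By compactness, a finite set $\mathbb G$ serves the whole family.

*Step 3: a good event.* Take $\delta_0\le\tau_1/2$, and consider the event on which:

- the latent values in each half of the reference sample form a $\delta_0$-net;
- $\sup_{a\in\mathcal A}|\nabla_a\langle B_k-\eta(\alpha_k),\eta(a)\rangle_p|\le c_1$ for every anchor $k$;
- $|\langle B_k,B_j-\eta(\alpha_j)\rangle_p|\le\delta_0$ for every anchor $k$ and test unit $j$.

Its complement has probability at most $Ce^{-cm}+Cm^2e^{-cp}\le Ce^{-cm}$, since $m\le p$. Here we use Assumption 2 for the first item and Hoeffding's inequality for the others. For the second item, a fixed finite net of values of $a$ suffices because the gradient is Lipschitz.

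On this event, (SA.3) implies
$$
c_1|\alpha_j-\alpha_{j'}|-2\delta_0\le\rho_{jj'}\le L\sqrt r\,|\alpha_j-\alpha_{j'}|+2\delta_0. \tag{SA.5}
$$
Some list of $D$ anchors forms a $\tau_1$-net. For the corresponding $A$, the map $\Phi=A\eta/p$ belongs to the family in Step 2. With $G$ as in (SA.4), the left side of (3.1) is at least $|\alpha_j-\alpha_{j'}|/2-C\delta_0$. By (SA.5), this pair passes when $\delta_0$ is small.

*Step 4: every accepted pair is good.* By (3.1), (SA.5) and the net property, an accepted pair satisfies
$$
|G(A\eta(a)/p)-G(A\eta(a')/p)|\ge c_2|a-a'|-C\sqrt{\delta_0}
$$
on $\mathcal A$, where $c_2=c_1/(2L\sqrt r)$. By (S), every difference quotient of this map is at least $c_2-C\sqrt{\delta_0}/\tau-C\tau$. These constants do not depend on $\delta_0$. Choose $\tau$ and then $\delta_0$ so that the bound is at least $c_2/2$.

Lemma SA-2 and (SA.1) give the derivative bounds for $\psi$. They also give (3.2) with $c_\star=c_2/4$ once $p$ exceeds a constant. Smaller $p$ is covered by enlarging $C$ in the probability bound. ∎

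Write $o=(w,\xi)$, and let $o+v$ shift $\xi$ by $v\in\mathbb R^r$. For a law satisfying Assumptions 1–2 and (3.2), define
$$
h=f^{1/(2s)},\qquad\theta(\xi)=\eta(\psi^{-1}(\xi)),\qquad F_l(o;\varepsilon)=f(o)\,\kappa_l(\varepsilon;\theta(\xi)),
$$
with $F_l=0$ where $f=0$. Then
$$
g_l(o)=\int F_l(o-\sigma\varepsilon;\varepsilon)\,d\varepsilon. \tag{SA.6}
$$
Derivatives below are in $\xi$ or, under Assumption 3, in all $d$ continuous coordinates of $o$.

**Lemma SA-4.** The function $h$ is bounded and Lipschitz, $\{f>0\}$ has measure at most $C$, and $F_l(\cdot;\varepsilon)\in C^s$. For $0\le j\le s$,
$$
|\nabla^jF_l|\le h^{2s-j}\mathcal E(\varepsilon),\qquad|\nabla^jg|\le C(h+\sigma)^{2s-j}. \tag{SA.7}
$$
Furthermore,
$$
(g-f)(o)=\sigma^2\int\!\!\int_0^1(1-\tau)\,\varepsilon'\nabla_\xi^2F_0(o-\tau\sigma\varepsilon;\varepsilon)\,\varepsilon\,d\tau\,d\varepsilon, \tag{SA.8}
$$
$$
|g-f|\le C\sigma^2(h+\sigma)^{2s-2}. \tag{SA.9}
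$$
Finally, if $0\le\varphi(o)\le\int\mathcal E(\varepsilon)f(o-\sigma\varepsilon)\,d\varepsilon$, then
$$
\int_{\{h<\sigma\}}(\sqrt\varphi-\sqrt f)^2\le C\sigma^{2s}. \tag{SA.10}
$$

*Proof.* By (4.1), $f_\alpha^{1/(2s)}$ is Lipschitz. It vanishes outside $\mathcal A$, so it is bounded. On the open set $\psi(\operatorname{int}\mathcal A)$, the inverse $\psi^{-1}$ has bounded derivatives through order $s+1$, and its Jacobian determinant is bounded away from zero. The change-of-variables formula shows that $f$ is continuous and satisfies (4.1) on $\{f>0\}$, with a larger constant. Thus $h$ is bounded and Lipschitz, and $\{f>0\}$ has bounded measure.

The product rule, Lemma SA-2 and (SA.1) give the first bound in (SA.7) on $\{f>0\}$. Since $2s-j\ge2$, these derivatives vanish at least quadratically in the distance to $\{f=0\}$. Hence the extension by zero is $C^s$. The second bound follows from (SA.6) and $h(o+v)\le h(o)+C|v|$.

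Taylor's formula in (SA.6) gives (SA.8), because the linear term vanishes by (SA.2). Then (SA.9) follows from (SA.7). For (SA.10), bound the integrand by $f+\varphi$. The integral of $f$ over $\{h<\sigma\}$ is at most $C\sigma^{2s}$, and
$$
\int_{\{h<\sigma\}}\varphi\le\int\mathcal E(\varepsilon)\int f\,1\{h\le C\sigma(1+|\varepsilon|)\}\,do\,d\varepsilon\le C\sigma^{2s}.\qquad∎
$$

The next two lemmas concern one block of Step 3. We condition on the reference data, suppose that the true law is in $\mathcal M$, and assume that $\sigma/b$ is below a sufficiently small constant. Put $\omega=f+\hat f+\lambda$.

**Lemma SA-5.** There is a random variable $\varrho\ge b^s$, with $\mathbb E\varrho^2\le Cb^{2s}$, such that
$$
\|f-\hat f\|_\omega+\sum_{j=0}^2b^j\|\nabla^j(g-\hat g)\|_\omega\le C\varrho,\qquad
\|(g-f)-(\hat g-\hat f)\|_\omega\le C(\sigma/b)^2\varrho .
$$

*Proof.* *Step 1: weighted inequalities.* Let $\omega'$ be any of $f+\lambda$, $\hat f+\lambda$ and $\omega$. Since $h,\hat h$ are Lipschitz and $\lambda=b^{2s}$, every shift $v$ of the continuous coordinates satisfies
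$$
\omega'(o+v)\le C(1+|v|/b)^{2s}\omega'(o),\qquad
\|\varphi(\cdot+v)\|_{\omega'}\le C(1+|v|/b)^s\|\varphi\|_{\omega'}. \tag{SA.11}
$$
On the unit cube, $\|\nabla^j\varphi\|_{L^2}\le C(\|\varphi\|_{L^2}+\|\nabla^s\varphi\|_{L^2})$ for $j\le s$ (Adams and Fournier, 2003, Theorem 5.2). Rescale this inequality to cubes of side $b$, on each of which $\omega'$ is comparable to a constant. Summing squares over cubes and components gives
$$
b^j\|\nabla^j\boldsymbol\varphi\|_{\omega'}\le C\big(\|\boldsymbol\varphi\|_{\omega'}+b^s\|\nabla^s\boldsymbol\varphi\|_{\omega'}\big). \tag{SA.12}
$$
Write $\mathbf F=(F_0,\dots,F_p)$. By (SA.7), $\|\nabla^s\mathbf F(\cdot;\varepsilon)\|_{f+\lambda}\le\mathcal E(\varepsilon)$. Then (SA.6) and (SA.11) give $\|\nabla^s\mathbf g\|_{f+\lambda}\le C$. The same bounds hold with hats.

*Step 2: estimation of observable densities.* Set $\varrho=\|\check{\mathbf g}-\mathbf g\|_{f+\lambda}+b^s$. Taylor's formula and (SA.11) bound the norm of the bias of $\check{\mathbf g}$ by $Cb^s$. Since $|(1,B_i)|^2\le2$, its integrated variance is at most
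$$
\frac C{kb^d}\int\frac g{f+\lambda}\le\frac C{kb^d}\int\frac f{f+\lambda}\le Cb^{2s},
$$
again by (SA.6) and (SA.11). Hence $\mathbb E\varrho^2\le Cb^{2s}$. The definition of the fit gives
$$
\|\mathbf g-\hat{\mathbf g}\|_\omega\le\|\mathbf g-\check{\mathbf g}\|_{f+\lambda}+\|\check{\mathbf g}-\hat{\mathbf g}\|_{\hat f+\lambda}\le2\varrho .
$$

*Step 3: passage to latent densities.* Let $\mathbf f=\int\mathbf F\,d\varepsilon=f\cdot(1,\theta)$, and let $E=\|\mathbf f-\hat{\mathbf f}\|_\omega$, which is finite. Where both densities are positive,
$$
\hat f\,|\theta-\hat\theta|_p\le|f\theta-\hat f\hat\theta|_p+|f-\hat f|.
$$
Together with (SA.1), this gives $|\mathbf F-\hat{\mathbf F}|\le\mathcal E(\varepsilon)|\mathbf f-\hat{\mathbf f}|$. The same bound is immediate where either density vanishes. By (SA.12),
$$
b^j\|\nabla^j(\mathbf F-\hat{\mathbf F})(\cdot;\varepsilon)\|_\omega\le\mathcal E(\varepsilon)(E+b^s),\qquad j\le2. \tag{SA.13}
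$$
A first-order Taylor expansion in (SA.6), Minkowski's inequality and (SA.11) now yield
$$
\|(\mathbf g-\mathbf f)-(\hat{\mathbf g}-\hat{\mathbf f})\|_\omega\le C(\sigma/b)(E+b^s).
$$
Thus $E\le2\varrho+C(\sigma/b)(E+b^s)$, and so $E\le C\varrho$. Inserting (SA.13) into (SA.6) and (SA.8) proves the remaining claims. ∎

**Lemma SA-6.** Given the fit, let $\tilde f$ be the density of $(w_i,\tilde\xi_i)$ for a unit in the block. Then $H^2(\tilde f,f)\le C(\sigma/b)^4\varrho^2$.

*Proof.* Put $\hat f_\lambda=\hat f+\lambda$, $\hat g_\lambda=\hat g+\lambda$ and $\hat F_\lambda=\hat F_0+\lambda\phi$. By (3.3), $\tilde f=\mathcal Tg$, where
$$
\mathcal T\varphi(o)=\int\hat F_\lambda(o;\varepsilon)\,\frac\varphi{\hat g_\lambda}(o+\sigma\varepsilon)\,d\varepsilon.
$$
Note that $\mathcal T\hat g_\lambda=\hat f_\lambda$.

By (SA.7) and (SA.9), $|\hat g_\lambda-\hat f_\lambda|\le C(\sigma/b)^2\hat f_\lambda$ and $|\nabla^j\hat g_\lambda|\le Cb^{-j}\hat g_\lambda$. Using (SA.11), we obtain
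$$
\hat F_\lambda(o;\varepsilon)\le\mathcal E(\varepsilon)\,\hat g_\lambda(o+\tau\sigma\varepsilon),\qquad0\le\tau\le1. \tag{SA.14}
$$
Expand $\varphi/\hat g_\lambda$ to second order in the definition of $\mathcal T$. The constant term is $\varphi\hat f_\lambda/\hat g_\lambda$, and the linear term vanishes by (SA.2). The preceding bounds give
$$
|\mathcal T\varphi-\varphi|(o)\le C\Big(\frac\sigma b\Big)^2\Big\{|\varphi(o)|+\sum_{j=0}^2b^j\int\!\!\int_0^1\mathcal E(\varepsilon)\,|\nabla^j\varphi(o+\tau\sigma\varepsilon)|\,d\tau\,d\varepsilon\Big\}. \tag{SA.15}
$$

We use (SA.15) twice. First take $\varphi=g$. With (SA.7) and (SA.9), this gives
$$
|\tilde f-f|\le
\begin{cases}
C\sigma^2h^{2s-2},&\sigma\le h<b,\\
C(\sigma/b)^2f,&h\ge b.
\end{cases} \tag{SA.16}
$$
Next take $\varphi=g-\hat g-\lambda$. We have the exact identity
$$
\tilde f-f=(\mathcal T\varphi-\varphi)+(g-f)-(\hat g-\hat f).
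$$
The set $\{h\ge b\}$ has bounded measure, so $\|\lambda1\{h\ge b\}\|_\omega\le Cb^s$. Lemma SA-5, (SA.11) and (SA.15) therefore imply
$$
\|(\tilde f-f)1\{h\ge b\}\|_\omega\le C(\sigma/b)^2\varrho. \tag{SA.17}
$$

Split the Hellinger integral into four regions. On the last three, use $(\sqrt{\tilde f}-\sqrt f)^2\le(\tilde f-f)^2/f$.

- *Region $h<\sigma$.* By (SA.14) and (SA.6), $\tilde f(o)\le\int\mathcal E(\varepsilon)f(o-\sigma\varepsilon)\,d\varepsilon$. By (SA.10), the contribution is at most $C\sigma^{2s}$.
- *Region $\sigma\le h<b$.* By (SA.16), the contribution is at most $C\sigma^4b^{2s-4}$.
- *Region $h\ge b$, $\hat f\le2f$.* Here $\omega\le4f$, so (SA.17) gives $C(\sigma/b)^4\varrho^2$.
- *Region $h\ge b$, $\hat f>2f$.* Here $f\le4(f-\hat f)^2/\omega$. By (SA.16) and Lemma SA-5, the contribution is at most $C(\sigma/b)^4\varrho^2$.

The result follows because $s\ge2$, $\sigma\le b$ and $\varrho\ge b^s$. ∎

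**Lemma SA-7.** Let $\vartheta\in\{-1,1\}^N$ have conditionally independent coordinates given a sigma field $\mathcal G$, and put $\bar\vartheta=\mathbb E[\vartheta\mid\mathcal G]$. Let $R^\circ$ be a random variable and $\gamma>0$. Suppose that $R^\circ$ and $|\bar\vartheta|^2$ have variances at most $CN$, and that
$$
\mathbb E[N-|\bar\vartheta|^2]-\mathbb ER^\circ\ge c\gamma\sqrt N.
$$
Then every $\mathcal G$-measurable $a\in[-1,1]^N$ satisfies $\mathrm{TV}\{\mathcal L(|\vartheta-a|^2),\mathcal L(R^\circ)\}\ge\ell(\gamma)$.

*Proof.* Write $R=|\vartheta-a|^2$ and
$$
R'=N-|\bar\vartheta|^2-2a'(\vartheta-\bar\vartheta).
$$
Then $R=R'+|a-\bar\vartheta|^2\ge R'$. Also, $\mathbb ER'-\mathbb ER^\circ\ge c\gamma\sqrt N$, and conditional independence gives $\operatorname{Var}R'\le CN$. Couple $(R,R')$ with $R^\circ$ so that $\mathbb P(R\ne R^\circ)$ equals the total variation distance. Under any coupling, $\operatorname{Var}(R'-R^\circ)\le CN$. Cantelli's inequality gives
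$$
\mathbb P(R=R^\circ)\le\mathbb P(R'-R^\circ\le0)\le\frac C{C+\gamma^2}.\qquad∎
$$

## SA-3 Proof of Theorem 4.1

By convexity of total variation and Lemma SA-3, it suffices to bound the distance conditionally on reference data for which (3.2) holds. The pairs $(w_i,V_i)$ are then i.i.d. with density $g$. By (SA.9) and (SA.10),
$$
H^2(g,f)\le C\sigma^{2s}+C\sigma^4\int_{\{h\ge\sigma\}}h^{2s-4}\le C\sigma^4.
$$
Hence $\mathrm{TV}(g^{\otimes n},f^{\otimes n})\le\sqrt n\,H(g,f)\le C\sqrt n/p$. ∎

## SA-4 Proof of Theorem 4.2

Condition on the reference data as above. We may assume that $p_n^*/p$ is below a small constant, since otherwise the claim is trivial. In every block, $(\sigma/b)^2\le p_n^*/p$, so Lemmas SA-5 and SA-6 apply.

Given all data and random draws for the first $k$ units, the outputs in the next block are i.i.d. with density $\tilde f$. Their expected total variation distance from an i.i.d. sample with density $f$ is at most
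$$
\sqrt k\;\mathbb EH(\tilde f,f)\le C\sqrt k\,\sigma^2b^{s-2}=Cp^{-1}k^{(d+4)/(4s+2d)}.
$$
The earlier outputs are functions of the conditioning variables. By convexity, the same bound holds given only those outputs. The triangle inequality, applied block by block, bounds the distance for the whole sample by the sum of these quantities, plus $C/p$ for the first unit. The sum over dyadic $k<n$ is at most $Cp_n^*/p$. ∎

## SA-5 Proof of Theorem 4.3

**A common submodel.** Let $\eta_l(a)=1/4+a_{k(l)}/2$, where $k(l)$ cycles through $1,\dots,r$. Given $(w,\alpha)$, let the proxies be independent Bernoulli variables with these means. Since $p\ge r$, Assumption 1 holds for large $L$.

In this proof, $o=(w^{\rm c},\alpha)$. Let its coordinates be independent $\mathrm{Beta}(2s+1,2s+1)$ variables. Let the discrete variables other than $t$ be uniform and independent of everything else. Write $\varsigma=2t-1$ and specify
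$$
\mathbb E[\varsigma\mid o]=\chi(o),\qquad|\chi|\le1/2.
$$
For large $L$, this law belongs to $\mathcal P_{\rm sm}$ if the derivatives of $\chi$ through order $s$ are bounded by a fixed constant. It belongs to $\mathcal P_{\rm gen}$ if this holds for the derivatives in $\alpha$.

Since $\eta$ is fixed, any rule yields values $\tilde\alpha_i=\psi^{-1}(\tilde\xi_i)$, with a fixed point of $\mathcal A$ used when the inverse is undefined. By the definition of the risk,
$$
\mathrm{TV}\big\{\mathcal L((w_i,\tilde\alpha_i)_{i\le n}),\ \mathcal L((w_i,\alpha_i)_{i\le n})\big\}\le\mathcal R(P). \tag{SA.18}
$$

We also use the van Trees inequality (Gill and Levit, 1995). For a smooth prior density that vanishes at the ends of an interval, the Bayes quadratic risk is at least the reciprocal of the prior's Fisher information plus the average Fisher information of the data. Here the proxies have Fisher information at most $2p$ about $\alpha_r$. Take the squared-cosine prior on an interval $I\subset[1/4,3/4]$. It is bounded by $2/|I|$ and has information $4\pi^2/|I|^2$. With the other coordinates of $o$ fixed, every estimator $\hat a(x)$ therefore satisfies
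$$
\int_I\mathbb E[(\hat a-\alpha_r)^2\mid o]\,d\alpha_r\ge\frac{c|I|}{p+|I|^{-2}}. \tag{SA.19}
$$

**Part (b).** Take $\chi=\alpha_r/2$. In Lemma SA-7, let $N=n$ and $\vartheta_i=\varsigma_i$, and let $\mathcal G$ be generated by all proxies and the rule's randomization. Put $R^\circ=\sum_i(\varsigma_i-\alpha_{ir}/2)^2$. Independence across units gives the variance conditions. By (SA.19),
$$
\mathbb E[n-|\bar\vartheta|^2]-\mathbb ER^\circ=\tfrac n4\,\mathbb E\operatorname{Var}(\alpha_r\mid x)\ge cn/p.
$$
For a blind rule, $a_i=\tilde\alpha_{ir}/2$ is $\mathcal G$-measurable. Lemma SA-7 and (SA.18) prove (b).

**Part (a).** *Step 1: the prior.* Set
$$
K=\lceil n^{1/(2s+d)}\rceil,\qquad N=K^d,\qquad\delta=K^{-s}/2,
$$
so that $n\delta^2\asymp N$. Partition $[1/4,3/4]^d$ into $N$ equal cubes $Q_j$ with centers $c_j$. Fix a smooth $\zeta$ supported in $(-1/4,1/4)^d$, with $|\zeta|\le1$ and $\zeta(v)=v_d$ on $[-1/8,1/8]^d$. Define
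$$
\zeta_j(o)=\zeta(K(o-c_j)),\qquad\chi=\delta\sum_j\vartheta_j\zeta_j,
$$
where $\vartheta$ is uniform on $\{-1,1\}^N$. All these laws belong to $\mathcal P_{\rm sm}$.

Let $J_i$ be the index of the cube containing $o_i$, or zero if there is none. Let $\mathcal G$ be generated by the observed data, the rule's randomization and the $J_i$. Put
$$
\zeta_{ij}=\zeta_j(o_i),\qquad\bar\zeta_{ij}=\mathbb E[\zeta_{ij}\mid w_i^{\rm c},x_i,J_i].
$$
Both vanish unless $J_i=j$. The law of $(o_i,x_i)$ does not depend on $\vartheta$, so the likelihood of the variables generating $\mathcal G$ is proportional to $\prod_j\prod_i(1+\delta\vartheta_j\varsigma_i\bar\zeta_{ij})$. The coordinates of $\vartheta$ are therefore independent given $\mathcal G$, and
$$
\bar\vartheta_j=\tanh\bar\Lambda_j,\qquad\bar\Lambda_j=\sum_i\varsigma_i\operatorname{artanh}(\delta\bar\zeta_{ij}).
$$
If the $\alpha_i$ are also observed, the posterior mean becomes
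$$
a_j^\circ=\tanh\Lambda_j,\qquad\Lambda_j=\sum_i\varsigma_i\operatorname{artanh}(\delta\zeta_{ij}),
$$
which is a function of $(w_i,\alpha_i)_{i\le n}$. With $R^\circ=|\vartheta-a^\circ|^2$, the tower property gives
$$
\mathbb E[N-|\bar\vartheta|^2]-\mathbb ER^\circ=\sum_j\mathbb E(a_j^\circ-\bar\vartheta_j)^2. \tag{SA.20}
$$

*Step 2: variances.* Generate each $\varsigma_i$ from an independent uniform variable. Changing $\vartheta_j$ affects only the $j$th summand of $R^\circ$ and of $|\bar\vartheta|^2$. Changing the inputs of one unit affects at most two summands, each by at most $C\delta$. By the Efron–Stein inequality, both variances are at most $C(N+n\delta^2)\le CN$.

*Step 3: the loss in one cube.* On $c_j+K^{-1}[-1/8,1/8]^d$, the function $\zeta_j$ is affine in $\alpha_r$ with slope $K$, the density of $o$ is bounded below, and $J=j$. Apply (SA.19) with $|I|=1/(4K)$ and integrate over the other coordinates. This gives
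$$
\mathbb E(\zeta_{ij}-\bar\zeta_{ij})^2\ge\frac cN\,\frac{K^2}{p+K^2}. \tag{SA.21}
$$

Let $n_j=\#\{i:J_i=j\}$. Since $\mathbb P(J_i=j)\le C/N$, Markov's inequality provides a constant $M$ such that the event $\{n_j\delta^2\le M\}$ has probability at least $1/2$ given any single $(o_i,x_i)$.

Condition on $(o_i,x_i)_{i\le n}$ in this event. Relative to independent symmetric signs, $(\varsigma_i)_{J_i=j}$ has density
$$
\tfrac12\sum_{\pm}\prod_i(1\pm\delta\varsigma_i\zeta_{ij})\ge\prod_i(1-\delta^2\zeta_{ij}^2)^{1/2}\ge e^{-M}.
$$
Under symmetric signs, $\Lambda_j-\bar\Lambda_j$ has variance at least $v_j=\delta^2\sum_i(\zeta_{ij}-\bar\zeta_{ij})^2$. By the Paley–Zygmund inequality, its square is at least $v_j/2$ with probability at least $1/12$. Both $\Lambda_j$ and $\bar\Lambda_j$ have variance at most $4M$, so both lie in a fixed bounded interval with probability at least $23/24$. The derivative of $\tanh$ is bounded below on that interval. Consequently,
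$$
\mathbb E(a_j^\circ-\bar\vartheta_j)^2\ge c\,\mathbb E[v_j1\{n_j\delta^2\le M\}]\ge c\,\mathbb Ev_j\ge\frac{cK^2}{p+K^2}.
$$
The second inequality uses the choice of $M$, term by term. The third uses (SA.21).

*Step 4: conclusion.* By (SA.20), Lemma SA-7 applies with $\gamma=\sqrt NK^2/(p+K^2)$. This is at least a constant multiple of $p_n^*/(p+n^{2/(2s+d)})$. Let $a$ be obtained by evaluating the formula for $a^\circ$ on $(w_i,\tilde\alpha_i)_{i\le n}$. It is $\mathcal G$-measurable. Applying (SA.18) for each $\vartheta$ shows that the laws of $|\vartheta-a|^2$ and $R^\circ$ are within $\sup_P\mathcal R(P)$ in total variation. This proves (a).

**Part (c).** Take $N=n$, $K=1$ and $\delta=1/2$. Partition the range of the first coordinate of $w^{\rm c}$ into $n$ intervals $I_j$ of equal probability. Using the $r$-dimensional version of $\zeta$, set
$$
Q_j=\{w_1^{\rm c}\in I_j,\ \alpha\in[1/4,3/4]^r\},\qquad
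\zeta_j(o)=1\{w_1^{\rm c}\in I_j\}\,\zeta(\alpha-\tfrac12\mathbf 1).
$$
The resulting laws belong to $\mathcal P_{\rm gen}$. We again have $n\delta^2\asymp N$ and $\mathbb P(J_i=j)\le C/N$, and (SA.19) again gives (SA.21). The rest of the proof of (a) uses only these facts. It yields $\gamma=\sqrt n/(p+1)$, which proves (c). ∎

## SA-6 Proof of Corollary 5.1

Part (a) is Lemma SA-3. For (b), the chart is independent of the study units, so $\mathcal L(\mathcal D\mid\Psi)=Q_{P,\Psi}^{\otimes n}$. The laws of $(\Psi,\tilde{\mathcal D})$ and $(\Psi,\mathcal D)$ are therefore within $\mathcal R(P)$ in total variation, and applying $S$ cannot increase this distance.

For (c), Lemma SA-2 bounds the density of $(V_i-\xi_i)/\sigma$ by $\mathcal E$. When (3.2) holds, (SA.14) bounds the density (3.3) by $\mathcal E$ as well. A union bound over the $n$ units completes the proof. ∎
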